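# Certifying Global Optimality in Dual Principal Component Pursuit: The Role of the Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) learns a subspace of codimension $c$ in $\mathbb R^D$ by non-convex optimization. With $N$ uniform inliers, its global minimizer is known to be correct for up to $N^2/\mathrm{poly}(D)$ uniform outliers. We ask how large the number $M$ of outliers can be if global optimality must also be *certified*, by an efficient test that never accepts a wrong candidate on any dataset.

Consider the noiseless random spherical model with $c=D^\beta\le D/3$, $M$ polynomial in $D$, and $M,N\gtrsim D^2\log D$. We give a polynomial-time certificate for the holistic DPCP problem that succeeds when $N^2\gtrsim DM^{2-\beta}\log^2D$. For fixed $\beta<1$ and $\delta>0$, we prove a lower bound against low-degree polynomials when $M\ll N^2\le M^{2-\beta}D^{-\delta}$. If such lower bounds reflect computational hardness, the certifiable number of outliers is therefore $N^{2/(2-\beta)}$, up to powers of $D$.

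For fixed $c$, we certify every constant ratio $M/N$ from polynomially many points. We prove that $M/N\ge D^\delta$ cannot be certified in polynomial time unless Continuous Learning with Errors (CLWE) is easy. The same hardness holds for the first step of recursive DPCP at every codimension $c\le D/3$. Under CLWE, this separates the holistic approach from the recursive one and limits every efficiently solvable relaxation with a fixed number of normals.

## 1. Introduction

Fitting a subspace $\mathcal S\subset\mathbb R^D$ to data dominated by outliers is a basic task in machine learning and computer vision. When the codimension $c$ is small relative to $D$, it is natural to search for the normals of $\mathcal S$. For data $\tilde x_1,\dots,\tilde x_L$, DPCP solves

$$\min_{B\in\mathbb O(D,p)}\ f(B):=\sum_{j=1}^L\|B^\top\tilde x_j\|, \tag{1}$$

where $\mathbb O(D,p)$ is the set of $D\times p$ matrices with orthonormal columns. The *recursive* approach (Tsakiris & Vidal, 2018) takes $p=1$ and finds the normals one after another. The *holistic* approach (Ding et al., 2021) takes $p=c$.

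The main theoretical attraction of DPCP is a square law. With $N$ uniform inliers and $M$ uniform outliers, every global minimizer is orthogonal to $\mathcal S$ as long as $M\le N^2/\mathrm{poly}(D)$ (Zhu et al., 2018; Ding et al., 2021). The guarantees for convex relaxations such as REAPER and GMS stop at $M=O(N)$.

A tight relaxation, however, delivers something more: a proof that its answer is optimal for the dataset at hand. The optimality conditions for DPCP involve extrema over the Grassmannian, and no efficient way to evaluate them is known. A user must trust the random model.

This leaves two questions. Can the square law be certified, or is the linear barrier inherent in efficient proofs of optimality? And does the holistic approach help? Its published outlier bound deteriorates as $c$ grows.

**Contributions.** We study certifiers that receive a dataset and a candidate solution. They must be sound on all inputs and must accept on the noiseless random model. Throughout, $c\le D/3$. The positive results need $M,N\gtrsim D^2\log D$.

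1. For $c=D^\beta$ and polynomially bounded $M$, we certify the holistic problem in polynomial time when $N^2\gtrsim DM^{2-\beta}\log^2D$ (Corollary 1). The exponent of $N$ in the outlier tolerance rises from $1$ to $2$ with the codimension. For $c$ proportional to $D$, the square law itself is certified.
2. For fixed $c$, we certify a ratio $r=M/N$ from $D^{O(r^{2/(c+1)})}$ points (Theorem 2).
3. For fixed $p$, certifying (1) at ratio $r\le D^{1/4}$ is as hard as CLWE in dimension of order $r^{2/(p+1)}$ (Theorem 3). This covers the holistic problem at fixed $c$, and the first recursive step at every $c$.
4. For fixed $\beta<1$, we prove a low-degree lower bound that matches the first result up to a factor $D^{1+\delta}$ in $N^2$, for every $\delta>0$ (Corollary 3). On explicit ranges of $M$, the upper and lower bounds match up to constants.

The third result is a reduction and applies to all efficient algorithms. The fourth is unconditional for polynomial tests, and is only evidence about other algorithms.

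## 2. Related Work

The square law was proved by Zhu et al. (2018) for $p=1$. Ding et al. (2021) proved it for $p=c$, in the form $M\lesssim N^2/(cdD\log^2D)$ with $d=D-c$. Convergence of non-convex methods is studied by Zhu et al. (2019), Maunu et al. (2019) and Lerman et al. (2025), and convex relaxations by Zhang & Lerman (2014) and Lerman et al. (2015). The lower bounds of Hardt & Moitra (2013), for worst-case data, and of Diakonikolas et al. (2025), for a related regression model, concern finding a solution. Certifying a solution is the viewpoint of Bandeira (2016) and of certifiable perception (Yang & Carlone, 2023).

The closest certificates show that a random subspace of $\ell_1$ has bounded distortion (Barak et al., 2012; Guruswami et al., 2024; Diakonikolas et al., 2024), with lower bounds by Chen & d'Orsi (2022). Certificates of anti-concentration (Karmalkar et al., 2019; Bakshi & Kothari, 2021; Bakshi et al., 2024) use a degree that grows as the inlier fraction shrinks. Here the inlier fraction may be polynomially small, the degree stays constant, and the conclusion is exact optimality. To our knowledge, such a certificate and its dependence on the codimension are new.

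We build on several known techniques. Moment tests combined with polynomial minorants are standard in testable learning (Rubinfeld & Vasilyan, 2023; Gollakota et al., 2023), and band-limited smoothing appears in Diakonikolas et al. (2010). Proving hardness of certification by quietly planting a better solution follows Bandeira et al. (2020). Hidden directions that match moments are due to Diakonikolas et al. (2017). Our reduction uses rejection sampling from CLWE as in Bruna et al. (2021), and is close in spirit to Tiegel (2023) and Diakonikolas et al. (2023).

## 3. Background

We scale every data point to norm $\sqrt D$, which does not change the minimizers of (1). Let $d=D-c$ and $L=N+M$, and let $W\in\mathbb O(D,c)$ span $\mathcal S^\perp$. We take $D$ sufficiently large. The letters $C,\kappa$ denote positive constants, which may depend on parameters declared fixed. We count arithmetic operations and ignore rounding.

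**Definition 1 (Noiseless random spherical model).** The $N$ inliers are uniform on the sphere of radius $\sqrt D$ in $\mathcal S$. The $M$ outliers are uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$. All points are independent and are presented in random order.

Write $f_p^*$ for the optimal value of (1). Write $f_p^W$ for its optimal value subject to $\mathrm{Span}(B)\subseteq\mathrm{Span}(W)$, so that $f_c^W=f(W)$.

**Definition 2 (Certifier).** A *$p$-certifier* takes any dataset and any $W\in\mathbb O(D,c)$, and accepts only if $f_p^W=f_p^*$. A *weak $p$-certifier* may be randomized. It is only required to accept with probability at most $1/4$ on inputs with
$$f_p^W>f_p^*+N\sqrt p. \tag{2}$$
A certifier *succeeds* if, on the model of Definition 1 with $W$ spanning $\mathcal S^\perp$, it accepts with probability at least $3/4$.

The slack $N\sqrt p$ is of the order of the entire contribution of the inliers at a random $B$. Our algorithms are deterministic $c$-certifiers, and our lower bounds apply even to weak certifiers.

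All our certificates rest on one spectral test. Let $\mathbb E$ denote expectation over a uniform point $o$ of the sphere, and $\hat{\mathbb E}$ the average over $M$ given points. Let $\psi_k$ be the vector of an orthonormal basis of the polynomials of degree at most $k$ on the sphere. Its length is $n_k\le 2D^k$.

For a weight $w$ with values in $[0,1]$, the procedure $\mathrm{Test}(w,k,\eta)$ examines
$$\big\|\hat{\mathbb E}[w\,\psi_k\psi_k^\top]-\mathbb E[w\,\psi_k\psi_k^\top]\big\|_{\rm op}.$$
It passes if this norm is at most $\eta/2$ and fails if it exceeds $\eta$. The gap leaves room to compute the expectation numerically.

**Lemma 1.** *If $\mathrm{Test}(w,k,\eta)$ passes, then all polynomials $F,G$ of degree at most $k$ satisfy*
$$|(\hat{\mathbb E}-\mathbb E)[wFG]|\le\eta\,\|F\|_{L^2}\|G\|_{L^2}.$$
*On independent uniform points, the test passes with probability at least $1-2n_ke^{-\lambda}$ whenever $\eta\ge4(\sqrt{n_k\lambda/M}+n_k\lambda/M)$.*

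All proofs are in the appendix.

## 4. Global Optimality Certificates

Given $W$, we set $\mathcal S=\mathrm{Span}(W)^\perp$. We call the data points in $\mathcal S$ inliers and the others outliers, and let $N$ and $M$ count them. From now on $\hat{\mathbb E}$ averages over the outliers unless stated otherwise.

**Geometric quantities.** For $B\in\mathbb O(D,c)$, let $\theta(B)=\|P_{\mathcal S}B\|_F$, where $P_{\mathcal S}$ projects onto $\mathcal S$. This is the Euclidean norm of the sines of the principal angles between $B$ and $W$. Define the *outlier slope*
$$\gamma_{\mathcal O}:=\sup_{\theta(B)>0}\frac{\hat{\mathbb E}\|W^\top o\|-\hat{\mathbb E}\|B^\top o\|}{\theta(B)}.$$

**Lemma 2.** *Suppose the inliers pass $\mathrm{Test}(1,2,1/2)$ on the sphere of $\mathcal S$, and $M\gamma_{\mathcal O}\le N/12$. Then*
$$f(B)\ge f(W)+\frac N{12}\,\theta(B)\qquad\text{for all }B\in\mathbb O(D,c). \tag{3}$$
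*In the random model, the inlier test passes with probability $1-O(1/D)$ if $N\ge CD^2\log D$.*

Inequality (3) says that $\mathrm{Span}(W)$ is the unique global minimizer, and that the minimum is sharp. It remains to bound $\gamma_{\mathcal O}$ efficiently.

> **Algorithm 1 (Holistic certifier).**
> 1. Split the data into inliers and outliers.
> 2. Reject if the inliers fail the test of Lemma 2.
> 3. Run the checks of Lemma 3 or Lemma 4 on the outliers, and reject if one fails. Otherwise they give a bound $\gamma\ge\gamma_{\mathcal O}$.
> 4. Accept if and only if $M\gamma\le N/12$.

### 4.1. Growing Codimension

When $c$ is large, $\|W^\top o\|^2$ concentrates near $c$, away from the singularity of the square root. A Taylor expansion of constant degree is then accurate to a negative power of $c$. Fix $m\ge1$, and put
$$u=\|W^\top o\|^2,\qquad w_j(o)=\mathbf 1\{u\ge c/2\}\Big(\frac c{2u}\Big)^{j-1/2},\qquad \eta_j=C\Big(\sqrt{\tfrac{D^j\log D}M}+\tfrac{D^j\log D}M\Big).$$

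**Lemma 3.** *Suppose the outliers pass the following checks:*

- *$\mathrm{Test}(w_j,j,\eta_j)$ for $1\le j\le2m$, and $\mathrm{Test}(1,1,1)$;*
- *the fraction of outliers with $u<c/2$ is at most $2e^{-c/12}+2(\log D)/M$.*

*Then $\gamma_{\mathcal O}\le C\Gamma_m$, where*
$$\Gamma_m:=c^{-m}+\Big(\frac{D^2}c\Big)^m\frac{\log D}M+\Big(\frac Dc\Big)^{m-1}\sqrt{\frac{D\log D}M}.$$
*If $M\ge D^2$, uniform outliers pass these checks with probability $1-O(1/D)$.*

**Theorem 1.** *Fix $m\ge1$, and let $c\le D/3$. Algorithm 1 with the checks of Lemma 3 is a $c$-certifier with running time $(LD^m)^{O(1)}$. In the random model it accepts with probability $1-O(1/D)$, provided that*
$$\min(M,N)\ge CD^2\log D\qquad\text{and}\qquad N/M\ge C\,\Gamma_m.$$

Optimizing over $m$ gives a condition in the form of the square law.

**Corollary 1.** *Fix $a_0>2$. Let $c=D^\beta\le D/3$, $M\le D^{a_0}$ and $\min(M,N)\ge CD^2\log D$. A $c$-certifier with running time $L^{O(1)}$ accepts with probability $1-O(1/D)$ whenever*
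$$N^2\ge C\,D\,M^{2-\beta}\log^2D. \tag{4}$$

For $c=\sqrt D$, this certifies $N^{4/3}$ outliers, up to powers of $D$. For $c$ proportional to $D$, we have $M^{1-\beta}=O(1)$, so (4) becomes $M\lesssim N^2/(D\log^2D)$. In that case the checkable condition even improves on the bound of Ding et al. (2021) by a factor of order $cd$.

### 4.2. Fixed Codimension

For fixed $c$, a constant fraction of the outliers lies near the singularity, and the degree must grow with the ratio $M/N$. For an integer $k\ge1$, put $\varepsilon=k^{-(c+1)/2}$ and $t=W^\top o$. Let $\mathcal Q$ be the set of cubes, in a grid of side $\varepsilon^2$ in $\mathbb R^c$, that meet the ball of radius $\sqrt D$. Put $\eta=\varepsilon^2/(|\mathcal Q|(3D)^k)$.

**Lemma 4.** *Fix $c$. Suppose the outliers pass the following checks:*

- *$\hat{\mathbb E}\|t\|\le\mathbb E\|t\|+\varepsilon^2$ and $\big\|\hat{\mathbb E}[P_{\mathcal S}o\,t^\top/\|t\|]\big\|_F\le\varepsilon$;*
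- *$\mathrm{Test}(\mathbf 1\{t\in Q\},2k,\eta)$ for every $Q\in\mathcal Q$.*

*Then $\gamma_{\mathcal O}\le C\varepsilon$. If $M\ge D^{Ck}$, uniform outliers pass with probability $1-O(1/D)$. The constants do not depend on $k$.*

**Theorem 2.** *Fix $c$. Algorithm 1 with the checks of Lemma 4 is a $c$-certifier with running time $L^{O(1)}D^{O(k)}$. In the random model it accepts with probability $1-O(1/D)$, provided that*
$$N\ge CD^2\log D,\qquad M\ge D^{Ck},\qquad N/M\ge Ck^{-(c+1)/2}.$$

So every constant ratio $r=M/N\ge1$ is certifiable in polynomial time from $D^{O(r^{2/(c+1)})}$ points.

## 5. Computational Limits of Certification

To prove a lower bound, we alter the outliers so that a hidden subspace beats $\mathcal S^\perp$, while the data still appear to follow the random model. A successful certifier would notice the change.

### 5.1. A Fixed Number of Normals

The problem $\mathrm{CLWE}_n$ asks to distinguish two distributions of independent samples $(g,z)$ with $g\sim\mathcal N(0,I_n)$. In the first, $z$ is uniform modulo $2\pi$ and independent of $g$. In the second,
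$$z=\omega\langle g,v\rangle+e\pmod{2\pi},\qquad\omega=\sqrt{8\pi n},\qquad e\sim\mathcal N(0,\pi/2),$$
where $v$ is a hidden uniform unit vector shared by all samples.

After rescaling, this is the problem of Bruna et al. (2021) with frequency $2\sqrt n$ and noise width $1/2$. They prove that a polynomial-time distinguisher gives polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors.

**Theorem 3.** *Fix $p\ge1$ and let $n\to\infty$. Suppose that*
$$D\ge n^{2p+2},\quad p\le c\le D/3,\quad N\ge D,\quad M\ge D^2,\quad M/N\ge Cn^{(p+1)/2}.$$
*A successful weak $p$-certifier with running time $T$ gives a distinguisher for $\mathrm{CLWE}_n$ with advantage $1/2-o(1)$ and running time $T+L^{O(1)}$.*

**Corollary 2.** *Fix $p\ge1$ and $\delta>0$. Let $c,N,M$ be efficiently computable, polynomially bounded functions of $D$, with $p\le c\le D/3$, $N\ge D$ and $M\ge D^2$. If CLWE has no polynomial-time distinguisher, then no polynomial-time weak $p$-certifier succeeds when $M\ge D^\delta N$. If CLWE needs time $2^{n^\alpha}$ for some $\alpha>0$, then $D^\delta$ can be replaced by $(\log D)^C$.*

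We draw three consequences.

*Convex relaxations.* Consider any relaxation of (1) whose value is a lower bound on $f_c^*$ and can be approximated in polynomial time. If it is tight with high probability on the random model, comparing its value with $f(W)$ gives a successful weak certifier. For fixed $c$, under the hypotheses of Corollary 2, no such relaxation is tight once $M\ge D^\delta N$. This does not exclude convex methods that recover $\mathcal S$ without being tight.

*Holistic versus recursive.* Take $c=D^\beta$ with $\beta>0$, and let $N$ be a large power of $D$. By Corollary 1, the holistic solution can be certified with $N^{2/(2-\beta)}/\mathrm{poly}(D)$ outliers. By Corollary 2 with $p=1$, under CLWE, the first recursive step cannot be certified with $D^\delta N$ outliers.

*Dependence on the ratio.* Suppose CLWE needs time $2^{\Omega(n)}$. For fixed $c$ and $r=M/N\le D^{1/4}$, Theorem 3 gives $T+L^{O(1)}\ge2^{\Omega(r^{2/(c+1)})}$. Theorem 2 matches this up to a factor $\log D$ in the exponent.

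### 5.2. Growing Codimension

For two distributions $\mathbb P,\mathbb Q$ on datasets, let
$$\mathrm{Adv}_k=\sup_{\deg F\le k}\frac{\mathbb E_{\mathbb Q}F}{\sqrt{\mathbb E_{\mathbb P}F^2}}.$$
Here $F$ is a polynomial in the data. It may depend arbitrarily on $W$ and on which points are inliers.

The bound $\mathrm{Adv}_k=1+o(1)$ means that no such polynomial shifts its mean by a constant number of standard deviations under $\mathbb P$. For $k\gg\log D$, this is standard evidence that no efficient test exists (Kunisky et al., 2019). It is not a proof of that, and Jia & Vijayaraghavan (2026) give a subspace recovery problem where the prediction fails.

**Theorem 4.** *Fix $m\ge1$ and $\delta\in(0,1)$, and let $D\to\infty$. Suppose that $c\le D^{1-\delta}$, $M\le D^{2m+2-\delta}$, $N^2/M\to\infty$, and*
$$\frac NM\le\kappa\min\Big\{c^{-m},\ c^{-m-1}\sqrt{D^{2m+2-\delta}/M}\Big\}. \tag{5}$$
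*Let $\mathbb P$ be the random model. There is a distribution $\mathbb Q$ such that:*

1. *under $\mathbb Q$, we have $f(W)>f_c^*+N\sqrt c$ with probability $1-o(1)$;*
2. *$\mathrm{Adv}_k=1+o(1)$ for $k=\lfloor D^{\delta/(20m+20)}\rfloor$.*

By the first property, every successful weak $c$-certifier distinguishes $\mathbb P$ from $\mathbb Q$.

**Corollary 3.** *Fix $\beta\in[0,1)$, $a\ge2$ and $\delta>0$. Let $c=\lfloor D^\beta\rfloor$ and $M=\lfloor D^a\rfloor$. If $N^2/M\to\infty$ and*
$$N^2\le M^{2-\beta}D^{-\delta},$$
*then both conclusions of Theorem 4 hold, with degree $k=D^{\Omega(1)}$.*

This matches (4) up to a factor $D^{1+\delta}\log^2D$. The comparison is sharper on the ranges
$$\max\{D^{2m},\,c^2D^{2m-1}\}\log D\le M\le D^{2m+2-\delta}/c^2.$$
There $\Gamma_m\le3c^{-m}$, and the minimum in (5) equals $c^{-m}$. Subject to their side conditions, Theorems 1 and 4 then both place the threshold at $N/M\asymp c^{-m}$.

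## 6. Conclusions

The square law of DPCP describes when the true subspace is optimal. Efficient proofs of optimality obey a different law, governed by the codimension. For a fixed number of normals, CLWE confines them to almost linearly many outliers. With $D^\beta$ normals estimated jointly, we certify $N^{2/(2-\beta)}/\mathrm{poly}(D)$ outliers, and low-degree polynomials cannot improve the exponent.

Our certificates treat noiseless inliers and take the candidate as input. Certificates for noisy data, the exact power of $D$ in (4), and a reduction-based lower bound for growing $c$ remain open.

## Appendix A. Proofs for Sections 3 and 4

### A.1. Elementary facts

**Moments.** Let $g\sim\mathcal N(0,I_D)$, and let $F\ge0$ be homogeneous of degree at least $2$. The norm and direction of $g$ are independent, so Jensen's inequality gives $\mathbb EF(o)\le\mathbb EF(g)$. Hence, for any matrix $Z$ and any symmetric $\Delta$ with trace zero,
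$$\mathbb E\|Z^\top o\|^{2k}\le(2k-1)!!\,\|Z\|_F^{2k},\qquad\mathbb E(o^\top\Delta o)^{2l}\le C_l\|\Delta\|_F^{2l}. \tag{6}$$

**Projections.** For $B\in\mathbb O(D,c)$, the vector $B^\top o$ has density
$$\frac{\Gamma(D/2)}{\Gamma(d/2)(\pi D)^{c/2}}\Big(1-\frac{\|t\|^2}D\Big)_+^{d/2-1}\le1.$$
Also, $\Pr(\|B^\top o\|^2<c/2)\le e^{-c/12}$ (Dasgupta & Gupta, 2003, Lemma 2.2).

**Alignment.** Write $\theta=\theta(B)\le\sqrt c$. Multiplying $B$ on the right by an orthogonal matrix changes neither $f(B)$ nor $\theta$. We may therefore assume that $A=W^\top B$ is symmetric positive semidefinite. Its eigenvalues are the cosines of the principal angles. With $Z=P_{\mathcal S}B$,
$$B=WA+Z,\qquad(1-\theta^2)I\preceq A\preceq I,\qquad\|B-W\|_F^2\le2\theta^2.$$

Put $h(o)=\|B^\top o\|-\|W^\top o\|$, so that $\mathbb Eh=0$. Proving $\gamma_{\mathcal O}\le\gamma$ means proving $\hat{\mathbb E}h\ge-\gamma\theta$ for all $B$.

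### A.2. Proofs of Lemmas 1 and 2

For Lemma 1, expand $F$ and $G$ in the basis $\psi_k$. This gives the first claim.

By rotation invariance, $\|\psi_k(o)\|^2=n_k$ for every $o$. The centered matrices $X_i=w(o_i)\psi_k(o_i)\psi_k(o_i)^\top-\mathbb E[w\psi_k\psi_k^\top]$ thus satisfy $\|X_i\|\le n_k$ and $\mathbb EX_i^2\preceq n_kI$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\Pr\Big(\Big\|\frac1M\sum_iX_i\Big\|\ge s\Big)\le2n_k\exp\Big(-\frac{Ms^2}{2n_k(1+s/3)}\Big).$$
Taking $s=\eta/2$ proves the second claim.

For Lemma 2, let $Y=\|B^\top x\|$ for $x\in\mathcal S$, let $\rho=D/d\ge1$, and average over the inliers. The test and (6) give $\hat{\mathbb E}Y^2\ge\rho\theta^2/2$ and $\hat{\mathbb E}Y^4\le\frac92\rho^2\theta^4$. By Hölder's inequality,
$$\hat{\mathbb E}Y\ge\frac{(\hat{\mathbb E}Y^2)^{3/2}}{(\hat{\mathbb E}Y^4)^{1/2}}\ge\frac\theta6.$$
So $f(B)-f(W)\ge N\theta/6-M\gamma_{\mathcal O}\theta\ge N\theta/12$. The probability bound is Lemma 1 in dimension $d$. ∎

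### A.3. Proof of Lemma 3

Let $\Delta=BB^\top-WW^\top$ and $q=o^\top\Delta o$. Then $\operatorname{tr}\Delta=0$, $\operatorname{rank}\Delta\le2c$ and $\|\Delta\|_F=\sqrt2\,\theta$. Also $\|B^\top o\|=\sqrt{u+q}$. Let $G=\{u\ge c/2\}$.

*Outside $G$.* We have $|h|\le\|(B-W)^\top o\|$. The square of the right side has mean at most $2\theta^2$. By $\mathrm{Test}(1,1,1)$, its empirical mean is at most $4\theta^2$. Cauchy–Schwarz and the last check give
$$|(\hat{\mathbb E}-\mathbb E)[h\mathbf 1_{G^c}]|\le C\theta\Big(e^{-c/24}+\sqrt{(\log D)/M}\Big)\le C\Gamma_m\theta. \tag{7}$$

*Expansion on $G$.* For all $y\ge-1$,
$$\Big|\sqrt{1+y}-\sum_{j<2m}\binom{1/2}jy^j\Big|\le y^{2m}.$$
For $|y|\le1$ this follows from $\sum_{j\ge2}|\binom{1/2}j|=1/2$. For $y>0$ it follows from the Lagrange remainder.

Apply this with $y=q/u$, multiply by $\sqrt u$, and use $u^{1/2-j}\mathbf 1_G=(2/c)^{j-1/2}w_j$. We obtain
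$$|(\hat{\mathbb E}-\mathbb E)[h\mathbf 1_G]|\le C\sum_{j=1}^{2m-1}c^{1/2-j}\big|(\hat{\mathbb E}-\mathbb E)[w_jq^j]\big|+Cc^{1/2-2m}(\hat{\mathbb E}+\mathbb E)[w_{2m}q^{2m}]. \tag{8}$$

*Even powers.* For $j=2l$, the polynomial $q^l$ has degree $j$. Lemma 1 and (6) give $|(\hat{\mathbb E}-\mathbb E)[w_jq^j]|\le C\eta_j\theta^j$.

*Odd powers.* For $j=2l+1$, diagonalize $\Delta=\sum_i\lambda_ie_ie_i^\top$. Then
$$q^j=\sum_i\lambda_iF_i^2,\qquad F_i=q^l\langle e_i,o\rangle.$$
Each $F_i$ has degree $j$. By Cauchy–Schwarz and (6), $\|F_i\|_{L^2}^2\le C\theta^{2l}$. The rank bound gives $\sum_i|\lambda_i|\le2\sqrt c\,\theta$. Hence $|(\hat{\mathbb E}-\mathbb E)[w_jq^j]|\le C\sqrt c\,\eta_j\theta^j$.

*Summation.* Since $\theta\le\sqrt c$, we have $c^{1/2-j}\theta^j\le c^{-j/2}\theta$. So (8) is at most
$$C\theta\Big(\sum_{j=1}^{2m-1}c^{-\lfloor j/2\rfloor}\eta_j+c^{-m}(1+\eta_{2m})\Big).$$
For $j\le2m-1$, using $c\le D$,
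$$c^{-\lfloor j/2\rfloor}D^{j/2}\le(D/c)^{m-1}\sqrt D,\qquad c^{-\lfloor j/2\rfloor}D^j\le(D^2/c)^m.$$
Moreover, $\eta_{2m}\le C(1+D^{2m}(\log D)/M)$. Thus (8) is at most $C\Gamma_m\theta$. Together with (7) and $\mathbb Eh=0$, this proves $\gamma_{\mathcal O}\le C\Gamma_m$.

Uniform outliers pass the tests by Lemma 1 with $\lambda=(2m+2)\log D$. They pass the last check by the scalar Bernstein inequality. ∎

### A.4. Proof of Lemma 4

*A smooth minorant.* We first construct a smooth $\Psi:\mathbb R^c\to\mathbb R$ such that

- (a) $\|z\|-\Psi(z)$ is nonnegative, bounded and integrable;
- (b) $|\partial_v^j\Psi(z)|\le C\|v\|^j$ for all $j\ge1$, with $C$ independent of $j$.

Choose a real Schwartz function $K$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Put $r=\|\cdot\|-\|\cdot\|*K$. Then $\hat r$ is a constant multiple of $(1-\hat K(\xi))\|\xi\|^{-c-1}$. This function is smooth, and it and all its derivatives are integrable. Hence $|r(z)|\le C(1+\|z\|)^{-c-1}$.

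Choose a nonzero Schwartz function $K_+\ge0$ with Fourier support in the unit ball, and put $R=C'(1+\|\cdot\|)^{-c-1}*K_+$. Since $1+\|z-y\|\le(1+\|z\|)(1+\|y\|)$, a large enough $C'$ ensures $R\ge|r|$.

Define $\Psi=\|\cdot\|*K-R$. Then $\|z\|-\Psi(z)=r(z)+R(z)\in[0,2R(z)]$, which is (a). The gradient of $\Psi$ is bounded and has Fourier support in the unit ball. Bernstein's inequality for band-limited functions then gives (b).

*Small angles: $\theta\le\varepsilon$.* By Cauchy–Schwarz,
$$\|B^\top o\|\ge\Big\langle At+Z^\top o,\frac t{\|t\|}\Big\rangle\ge(1-\theta^2)\|t\|+\Big\langle Z,\frac{P_{\mathcal S}o\,t^\top}{\|t\|}\Big\rangle.$$
The first two checks give $\hat{\mathbb E}h\ge-C\theta^2-\varepsilon\theta\ge-C\varepsilon\theta$.

*Large angles: $\theta>\varepsilon$.* Now $\varepsilon^2\le\varepsilon\theta$. We adapt the smoothing scale to the angle by setting
$$s=2\theta/\sqrt k,\qquad\Psi_s(z)=s\Psi(z/s).$$
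The density of $B^\top o$ is at most $1$, so (a) gives
$$\mathbb E\big[\|B^\top o\|-\Psi_s(B^\top o)\big]\le Cs^{c+1}\le C\varepsilon\theta. \tag{9}$$

Let $\tau$ be the center of the cube containing $t$. By (b), replacing $B^\top o=At+Z^\top o$ with $A\tau+Z^\top o$ changes $\Psi_s$ by at most $C\varepsilon^2$.

Let $P_\tau(o)$ be the Taylor polynomial of degree $2k-1$ of $\Psi_s(A\tau+Z^\top o)$ about $o=0$. By (b),
$$|\Psi_s(A\tau+Z^\top o)-P_\tau(o)|\le E(o):=Cs\,\frac{(\|Z^\top o\|/s)^{2k}}{(2k)!}.$$
The function $E$ is a polynomial of degree $2k$. By (6),
$$\mathbb E[E]\le Cs\,\frac{(k/8)^k}{k!}\le Cs\,(e/8)^k\le C\varepsilon\theta.$$

On the sphere, $\|Z^\top o\|/s\le\sqrt{kD}/2$. With (a) and (b), this gives $|P_\tau-E|\le C(3D)^k$. Apply Lemma 1 to each cube, with $F=P_\tau-E$ and $G=1$, and sum over the cubes. The choice of $\eta$ gives $|(\hat{\mathbb E}-\mathbb E)[P_\tau-E]|\le C\varepsilon^2$. Therefore
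$$\begin{aligned}\hat{\mathbb E}\|B^\top o\|&\ge\hat{\mathbb E}[P_\tau-E]-C\varepsilon^2\\&\ge\mathbb E\Psi_s(B^\top o)-2\,\mathbb E[E]-C\varepsilon^2\\&\ge\mathbb E\|t\|-C\varepsilon\theta.\end{aligned}$$
The last step uses (9). The first check now gives $\hat{\mathbb E}h\ge-C\varepsilon\theta$.

*Probability.* The quantities $1/\varepsilon$, $|\mathcal Q|$, $n_{2k}$ and $1/\eta$ are all at most $D^{O(k)}$. For $M\ge D^{Ck}$, Lemma 1 and a union bound cover the tests. The first two checks follow from Chebyshev's inequality. Indeed, $\mathbb E\|t\|^2=c$, and $P_{\mathcal S}o\,t^\top/\|t\|$ has mean zero and squared Frobenius norm at most $D$. ∎

### A.5. Proofs of Theorems 1 and 2 and Corollary 1

Soundness and the acceptance probabilities follow from Lemmas 2–4.

For the running time, the test matrices have size $D^{O(m)}$ or $D^{O(k)}$. In Lemma 3 the weights depend only on $u$. In Lemma 4 they depend only on $t$, which has fixed dimension. Each entry of $\mathbb E[w\psi\psi^\top]$ is therefore an explicit integral in a bounded number of variables. Quadrature evaluates it to the required accuracy within the stated time. This proves both theorems.

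For Corollary 1, write $M=D^a$ and take $m=\lfloor(a+\beta)/2\rfloor\ge1$. Ignoring logarithms, the three terms of $\Gamma_m$ are powers of $D$ with exponents
$$-\beta m,\qquad(2-\beta)m-a,\qquad(1-\beta)(m-1)+\frac{1-a}2.$$
Since $(a+\beta)/2-1<m\le(a+\beta)/2$, the first two are at most $-\beta a/2+\beta(2-\beta)/2$. Since $m-1\le a/2$, the third is at most $(1-\beta a)/2$. As $\beta(2-\beta)\le1$, we get
$$\Gamma_m\le3\sqrt D\,M^{-\beta/2}\log D.$$
So (4) implies the hypothesis of Theorem 1. Finally, $D^m\le M$, so the running time is $L^{O(1)}$. ∎

## Appendix B. Proofs for Section 5

Both constructions change only the direction of the component of an outlier in $\mathcal S$. Draw a uniform $o'$. Given an independent $y\in\mathcal S$ of norm $\sqrt d$, set
$$o=WW^\top o'+\frac{\|P_{\mathcal S}o'\|}{\sqrt d}\,y. \tag{10}$$
If $y$ is uniform, so is $o$. The law of $W^\top o$ does not depend on that of $y$. For $B$ with columns in $\mathcal S$,
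$$\mathbb E\|B^\top o\|=\rho_0\,\mathbb E\|B^\top y\|,\qquad\rho_0:=\frac{\mathbb E\|P_{\mathcal S}o'\|}{\sqrt d}\in[1/2,1].$$

Let $\mu_p$ be the mean of $\|B^\top o\|$ for uniform $o$ and $B\in\mathbb O(D,p)$.

The inliers are always drawn from the model. For $B$ independent of them, $\mathbb E\|B^\top x\|^2\le pD/d\le3p/2$. By Chebyshev's inequality, they contribute at most $2N\sqrt p$ to $f(B)$ with probability $1-O(1/N)$.

### B.1. Proofs of Theorem 3 and Corollary 2

*A Fourier estimate.* For $t\sim\mathcal N(0,I_p)$ and large $\omega$, we claim that
$$\mathbb E[\|t\|\cos(\omega t_1)]\le-\kappa\,\omega^{-p-1}. \tag{11}$$
Use the identity $\|t\|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda\|t\|^2})\lambda^{-3/2}d\lambda$. With $\varphi(s)=s^{-p/2}e^{-\omega^2/(2s)}$, the left side of (11) equals
$$\frac1{2\sqrt\pi}\int_0^\infty\big(\varphi(1)-\varphi(1+2\lambda)\big)\lambda^{-3/2}\,d\lambda.$$
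The function $\varphi$ increases on $[1,\omega^2/p]$, so the range $\lambda\le1$ contributes at most zero. On $\lambda\ge1$, the term $\varphi(1)$ contributes $O(e^{-\omega^2/2})$. The other term is negative, and the range $\lambda\in[\omega^2,2\omega^2]$ alone contributes at most $-\kappa\omega^{-p-1}$. This proves (11).

*The reduction.* Keep each CLWE sample $(g,z)$ with probability $(1+\cos z)/2$. Under either hypothesis, $3M$ samples yield at least $M$ kept ones with probability $1-o(1)$.

Pad each kept $g$ with $d-n$ independent standard Gaussians, and identify $\mathbb R^d$ with $\mathcal S$. Form an outlier by (10) with $y=\sqrt d\,g/\|g\|$. Add $N$ inliers, shuffle, and run the certifier.

If $z$ is uniform, the kept vectors are standard Gaussian. The dataset then follows Definition 1, and the certifier accepts with probability at least $3/4-o(1)$.

*The planted case.* Given $v$, the padded vectors are independent. Their density relative to the standard Gaussian is
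$$\frac{1+b\cos(\omega\langle g,v\rangle)}{1+be^{-\omega^2/2}},\qquad b=e^{-\pi/4}.$$
Complete $v$ to a matrix $B\in\mathbb O(D,p)$ with columns in $\mathcal S$. Under the standard Gaussian,
$$\mathbb E\big|\|B^\top y\|-\|B^\top g\|\big|=\mathbb E\frac{\|B^\top g\|}{\|g\|}\cdot\mathbb E\big|\sqrt d-\|g\|\big|\le\sqrt{2p/d}.$$
By hypothesis, $\zeta:=n^{-(p+1)/2}\ge D^{-1/4}$, so this error is $o(\zeta)$. By (11), a planted outlier satisfies $\mathbb E\|B^\top o\|\le\mu_p-\kappa\zeta$. The second moment of $\|B^\top o\|$ is at most $2p$. Since $M\ge D^2$, with probability $1-o(1)$,
$$f_p^*\le f(B)\le M(\mu_p-\kappa\zeta/2)+2N\sqrt p. \tag{12}$$

Next we bound $f_p^W$ from below. Matrices $B'$ with columns in $\mathcal S^\perp$ see only the components $W^\top o$, whose law is unchanged. Take a $1/D$-net of these matrices in Frobenius norm, of size $\exp(O(c\log D))$.

Each map $o\mapsto\|B'^\top o\|$ is $1$-Lipschitz. On the sphere of radius $\sqrt D$ it is therefore subgaussian about $\mu_p$, with an absolute constant. Moving to the net changes it by at most $D^{-1/2}$. A union bound gives, with probability $1-o(1)$,
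$$f_p^W\ge M\Big(\mu_p-C\sqrt{c(\log D)/M}-D^{-1/2}\Big)=M(\mu_p-o(\zeta)). \tag{13}$$

If $M\zeta\ge CN$ with $C$ large enough, then (12) and (13) imply (2). The certifier then accepts with probability at most $1/4+o(1)$. This proves Theorem 3.

For the first part of Corollary 2, take $D=n^K$ with $K=\lceil\max\{2p+2,(p+1)/\delta\}\rceil$. For the second, take $D=2^{\lfloor n^{\alpha/2}\rfloor}$. Then $n^{(p+1)/2}$ is polylogarithmic in $D$, and $\mathrm{poly}(D)=2^{o(n^\alpha)}$. ∎

### B.2. Proof of Theorem 4

Let $B\in\mathbb O(D,c)$ have columns in $\mathcal S$, and let $y$ be uniform on the sphere of radius $\sqrt d$ in $\mathcal S$. Put
$$U=\|B^\top y\|^2,\qquad z=(U-c)/\sqrt c,$$
and let $\nu_0$ be the law of $z$. The variable $U/d$ has the $\mathrm{Beta}(c/2,(d-c)/2)$ law, and $c\le d/2$. By Stirling's formula, the density of $\nu_0$ is bounded below by an absolute constant on $[-1/4,1/4]$.

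*Step 1: the planted law.* Define $\Lambda\ge1$ by
$$\Lambda^2=\min\Big\{c,\ \sqrt{D^{2m+2-\delta}/M}\Big\}.$$
Take $2m+3$ nodes $z_i$: two outer nodes $\pm\Lambda/2$, and $2m+1$ equally spaced inner nodes spanning $[-1/8,1/8]$. Let
$$\alpha_i=\prod_{l\ne i}(z_i-z_l)^{-1}$$
be the coefficients of their divided difference. The two outer coefficients are positive and at most $C\Lambda^{-2m-2}$. The inner ones have absolute value at most $C\Lambda^{-2}$.

With $\xi$ uniform on $[-1/8,1/8]$, define
$$\nu_1=\nu_0+\kappa_0\Lambda^2\sum_i\alpha_i\,\mathrm{Law}(z_i+\xi).$$
The perturbation integrates every polynomial of degree at most $2m+1$ to zero. Its negative part is supported in $[-1/4,1/4]$ and has density at most $C\kappa_0$. So for a small constant $\kappa_0$, the measure $\nu_1$ is a probability measure.

The perturbation is supported where $U\in[3c/8,13c/8]\subset(0,d)$. In particular, $d\nu_1/d\nu_0$ is bounded.

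Define $\mathbb Q$ as follows. Draw $B$ uniformly, and then draw $M$ independent vectors $y$ with density $(d\nu_1/d\nu_0)(z)$ relative to the uniform law. Form outliers by (10), and add $N$ inliers.

*Step 2: the planted subspace is better.* Let $\phi(z)=(c+\sqrt c\,z)^{1/2}=\sqrt U$. On the convex hull of the shifted nodes,
$$\frac{\phi^{(2m+2)}(z)}{(2m+2)!}=\binom{1/2}{2m+2}c^{m+1}U^{-2m-3/2}\le-\kappa\,c^{-m-1/2}.$$
The mean value theorem for divided differences gives
$$\int\phi\,d\nu_1\le\int\phi\,d\nu_0-\kappa\Lambda^2c^{-m-1/2}.$$
Hence a planted outlier satisfies $\mathbb E\|B^\top o\|\le\mu_c-\kappa\Lambda^2c^{-m-1}\sqrt c$, while $\mathbb E\|W^\top o\|=\mu_c$.

Both variables have second moment $c$, since the mean of $U$ is preserved. Their sums over the outliers therefore fluctuate by $O(\sqrt{Mc})=o(N\sqrt c)$ in probability. With probability $1-o(1)$,
$$f(W)-f(B)\ge\sqrt c\,\big(\kappa M\Lambda^2c^{-m-1}-3N\big).$$
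The minimum in (5) equals $\Lambda^2c^{-m-1}$. With a small enough constant in (5), the right side exceeds $N\sqrt c$. This is the first conclusion.

*Step 3: harmonic expansion.* Let $\ell_j$ be the orthonormal polynomials of $\nu_0$, and put $b_j=\int\ell_j\,d\nu_1$. Then $b_j=0$ for $1\le j\le2m+1$.

The Lebesgue $L^2$ norm of $\ell_j$ on $[-1/4,1/4]$ is bounded by a constant. Expanding in Legendre polynomials gives $|\ell_j(z)|\le(C(1+|z|))^j$ for $j\ge1$. The bounds on the $\alpha_i$ then yield
$$|b_j|\le C^j\Lambda^{j-2m}\qquad(j\ge2m+2). \tag{14}$$

Write $\ell_j^B$ for $\ell_j(z)$ viewed as a function of $y$. It belongs to the space $\mathcal H_{2j}$ of spherical harmonics of degree $2j$. To see this, average any polynomial of degree less than $2j$ over the stabilizer of $\mathrm{Span}(B)$. The result is a polynomial in $U$ of degree less than $j$, which is orthogonal to $\ell_j^B$.

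For independent uniform $B,B'$, set $\Phi_j=\langle\ell_j^B,\ell_j^{B'}\rangle_{L^2}$.

The inliers and the vectors $o'$ have the same law under $\mathbb P$ and $\mathbb Q$, and are independent of the $y$'s. Conditionally on them, a polynomial of degree $k$ in the data has degree at most $k$ in the $y$'s. So $\mathrm{Adv}_k$ is at most the $L^2$ norm of the projection onto degree $k$ of the likelihood ratio
$$\mathbb E_B\prod_{i=1}^M\Big(1+\sum_{j\ge2m+2}b_j\ell_j^B(y_i)\Big).$$
Harmonics of different degrees are orthogonal, which gives
$$\mathrm{Adv}_k^2\le\sum_{r\ge0}\binom Mr\sum_{\substack{j_1,\dots,j_r\ge2m+2\\2(j_1+\dots+j_r)\le k}}\ \prod_{i=1}^rb_{j_i}^2\cdot\mathbb E\prod_{i=1}^r\Phi_{j_i}. \tag{15}$$

*Step 4: moments of $\Phi_j$.* Fix $B'$ and write $B=OB'$, with $O$ Haar distributed in $SO(d)$. Then $\Phi_j$ is a matrix coefficient of the irreducible representation $\mathcal H_{2j}$. Multilinear monomials are harmonic, so $\dim\mathcal H_{2j}\ge\binom d{2j}$. For $2j\le k$, Schur orthogonality gives
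$$\|\Phi_j\|_{L^2}=(\dim\mathcal H_{2j})^{-1/2}\le(k/d)^j.$$

In the Hilbert–Schmidt metric, $SO(d)$ has Ricci curvature $\varrho=(d-2)/4$ (Meckes, 2019). The Bakry–Émery theorem implies that its heat semigroup at time $s$ is a contraction from $L^2$ to $L^k$ when $e^{2\varrho s}\ge k-1$ (Bakry et al., 2014).

The function $\Phi_j$ is an eigenfunction of the Laplacian with eigenvalue $-j(2j+d-2)$. For $2j\le k\le d-2$, it follows that
$$\|\Phi_j\|_{L^k}\le(k-1)^{2j(2j+d-2)/(d-2)}\|\Phi_j\|_{L^2}\le(k^5/d)^j. \tag{16}$$

*Step 5: summation.* In (15) we have $r\le k$, so Hölder's inequality applies with the norms in (16). Using (14),
$$\mathrm{Adv}_k^2\le\exp\Big(M\Lambda^{-4m}\sum_{j\ge2m+2}\big(C\Lambda^2k^5/d\big)^j\Big).$$
Since $\Lambda^2\le D^{1-\delta}$ and $k^5\le D^{\delta/8}$, the ratio of this geometric series tends to zero. The exponent is thus at most
$$CM\Lambda^4k^{10m+10}D^{-2m-2}\le CD^{-\delta/2}.$$
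Constant polynomials show that $\mathrm{Adv}_k\ge1$, and the second conclusion follows. ∎

### B.3. Proof of Corollary 3

Let $\delta_1=\min\{\delta/2,\,1-\beta,\,1/2\}$. Choose $m\ge1$ with $2m\le a+\delta_1<2m+2$, and apply Theorem 4 with $\delta_1$ in place of $\delta$.

The two terms in (5) are at least $D^{-\beta m}$ and $D^{(1-\beta)(m+1)-(a+\delta_1)/2}$. By the choice of $m$, both exponents are at least $-\beta(a+\delta_1)/2$. The hypothesis gives
$$N/M\le M^{-\beta/2}D^{-\delta/2}=o\big(D^{-\beta(a+\delta_1)/2}\big).$$
Hence (5) holds for large $D$. ∎
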